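# Preserving Random-Walk Computations at Every Node in Sparse Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse graph is a useful stand-in for a large one if algorithms return the same answers on both. We consider algorithms that repeatedly average bounded vectors over out-neighbors and apply a nonexpansive map at each node, where a node may inject new signal only to the extent that it damps the old. They include Personalized PageRank, label propagation, optimal stopping, and norm-constrained graph neural networks of any width. We show that every weighted directed graph on $n$ nodes has a random reweighted subgraph with $n\varepsilon^{-2}\,\mathrm{polylog}(nT)$ edges on which each fixed algorithm of this kind with at most $T$ rounds has additive error at most $\varepsilon$ at *every* node, with high probability. The subgraph is built without knowing the algorithm or its input. For undirected graphs with polynomially bounded integer weights, the size does not depend on $T$ at all. The size is optimal up to logarithmic factors, and the depth-free statement is false without the condition on injected signal.

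## 1. Introduction

Suppose that we want to try many random-walk methods on one large graph, with different seeds, labels, restart probabilities and numbers of iterations. It would be convenient to shrink the graph once and run all of them on the result.

Vattani, Chakrabarti and Gurevich (2011) proposed this goal and took Personalized PageRank Values (PPVs) as the quantities to preserve. For a fixed restart probability, they matched the PPVs on any node subset exactly by a graph with one extra node. That graph may be dense, and their bound for rounding it controls only an average error, which grows linearly with the expected length of the walk. The wider question behind their work is whether one sparse graph can preserve the outputs of the methods themselves.

**A Common Form.** Many of these methods alternate two operations: each node averages the values of its out-neighbors, and then applies a local map. We call such a method a *propagation scheme* if each local map satisfies
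$$\text{(Lipschitz constant)}+\text{(norm of the value at zero)}\le 1 .$$
The maps may be nonlinear, and may differ between nodes and between rounds. A classifier or a ranking is used one node at a time, so we ask for accuracy at every node.

**Sampling Method.** Sampling out-neighbors independently is accurate for one round, but it can delete a bridge that every long walk crosses. Spectral sparsifiers keep such bridges, but they bound only a mean-square error over the nodes. We sparsify by shifting weight at random around short cycles, following Chu et al. (2018). Our contribution is the guarantee. We charge the error at a node to the entropy produced by a walk started there, and this entropy is only logarithmic in total.

**Results.** We prove the following.

(1) Every weighted directed graph has a random reweighted subgraph with $n\varepsilon^{-2}\,\mathrm{polylog}(nT)$ edges that preserves each fixed scheme of depth at most $T$ to within $\varepsilon$ at all nodes, with high probability. There is no assumption on weights, connectivity or mixing time (Section 5).

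(2) For undirected graphs with polynomially bounded integer weights, an undirected subgraph with $n\varepsilon^{-2}\,\mathrm{polylog}(n)$ edges does the same for each fixed scheme of any depth (Section 5).

(3) In general, $\Omega(n\min\{n,\varepsilon^{-2}\})$ edges are necessary, and the scheme cannot be chosen after seeing the subgraph. If the local maps are only required to be nonexpansive and bounded, then at unbounded depth the complete graph cannot be sparsified at all (Section 4).

(4) As consequences, we preserve whole PPV vectors in Euclidean norm, the PPV mass of a fixed set, and the law of a fixed integer-valued sum along the walk, all from every start. For PPVs on a subset of $k$ nodes with a fixed restart probability $\alpha$, a graph with $k\varepsilon^{-2}\,\mathrm{polylog}(k/(\alpha\varepsilon))$ edges suffices (Section 6).

## 2. Related Work

Spectral sparsifiers of undirected graphs can be found by effective resistance sampling (Spielman & Srivastava, 2011), and $O(n/\varepsilon^2)$ edges suffice (Batson et al., 2012). Cohen et al. (2017) extended spectral sparsification to directed graphs by rescaling them to be Eulerian. Chu et al. (2018) introduced the use of short cycles to preserve degrees. They also built subgraphs that preserve each fixed quadratic form with high probability; see Jambulapati et al. (2024) for faster constructions.

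The closest work is the singular value (SV) approximation of Ahmadinejad et al. (2023), for which Anand (2026) gives sparsifiers of optimal size. SV approximation survives powers and products with an error independent of their length. We take from that work the use of the bipartite lift. Its guarantee is in the $\ell_2$ norm of the stationary distribution $\pi$. For a bounded input, this gives an error bound of order $\varepsilon/\sqrt{\pi(i)}$ at node $i$, which is $\varepsilon\sqrt n$ even on regular graphs. We obtain $\varepsilon$, and allow nonlinear maps. Observation 1 shows that spectral closeness alone cannot give this.

For graph neural networks, Srinivasa et al. (2020) bound the one-layer error caused by spectral sparsification, and Krishnagopal (2026) studies its effect on the geometry of the representations. Sun et al. (2026) use the features to sample edges for one step of propagation. Joly and Keriven (2024) give guarantees for coarsening. We know of no earlier nodewise guarantee for this class of algorithms whose cost is polylogarithmic in the depth.

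When the original graph is complete, a related question is which tests are fooled by expander walks (see Golowich & Vadhan, 2022). Finally, Benjamini et al. (2015) use entropy increments of a walk to control gradients of harmonic functions. Lemma 8 adapts that idea to killed walks without a stationary measure.

## 3. Preliminaries

Let $G=(V,w)$ be a directed graph on $n\ge2$ nodes, with nonnegative weights and possibly with loops. Its out-degrees $d(x)=\sum_y w(x,y)$ are assumed positive. Its in-degrees are $d^-(y)=\sum_x w(x,y)$, and its walk matrix is $P(x,y)=w(x,y)/d(x)$. It is undirected if $w$ is symmetric. The PPV vector of node $i$ with restart probability $\alpha$ is
$$\mathbf p_i=\sum_{t\ge0}\alpha(1-\alpha)^tP^t(i,\cdot).\tag{1}$$
We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for a standard basis vector, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Schemes.** A *propagation scheme* of depth $s$ consists of an input $h_0:V\to\mathbb R^r$ with $|h_0(x)|\le1$, and maps $\sigma_{t,x}:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ for $1\le t\le s$ and $x\in V$. The dimension $r$ is arbitrary. We require that, for some numbers $\beta_t,\lambda_{t,x}\in[0,1]$,
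$$|\sigma_{t,x}(a,b)-\sigma_{t,x}(a',b')|\le\lambda_{t,x}\sqrt{(1-\beta_t)|a-a'|^2+\beta_t|b-b'|^2},\tag{2}$$
$$|\sigma_{t,x}(0,0)|\le1-\lambda_{t,x}.\tag{3}$$
On $G$, the scheme computes
$$h_t(x)=\sigma_{t,x}\big(h_{t-1}(x),(Ph_{t-1})(x)\big)$$
and outputs $h^G=h_s$. By induction, all values lie in the unit ball. The *error* of another graph $H$ on $V$ at node $i$ is $|h^H(i)-h^G(i)|$.

The simplest layer is *plain averaging*, $\sigma(a,b)=b$. The PageRank iteration is $\sigma_{t,x}(a,b)=\alpha\mathbf e_x+(1-\alpha)b$. Section 6 lists other examples.

**The lift.** The *lift* of $G$ is the undirected bipartite graph that has an edge $\{x^+,y^-\}$ of weight $w_e$ for each edge $e=(x,y)$ of $G$. Isolated vertices are omitted. For a scalar- or vector-valued function $f$ on the lift, and an edge $e=(x,y)$ understood from context, we write
$$f^+=f(x^+),\qquad f^-=f(y^-),\qquad \nabla f=f^+-f^- .$$
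The effective resistance $R_e$ is the least number such that $|\nabla f|^2\le R_e\sum w|\nabla f|^2$ for all $f$, where the left side is evaluated at $e$ and the sum is over all edges. Foster's theorem gives $\sum_e w_eR_e\le2n$.

We use two standard inequalities.

* *Khintchine.* For independent uniform signs $\xi_c$, vectors $v_c$ in a Euclidean space, and $q\ge2$, we have $\|\sum\xi_cv_c\|_q^2\le q\sum|v_c|^2$.
* *Matrix Chernoff* (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. If $\mathbb EX\preceq(\theta/4)I$, then $\Pr[X\not\preceq\theta I]\le N(e/4)^{\theta/R}$.

## 4. Limits of sparse subgraphs

We first determine what can be asked of a sparse graph. In this section, $G$ is the complete graph with loops, so $P(x,y)=1/n$. The graph $H$ is any graph on the same nodes, and $P'$ is its walk matrix.

**Observation 1.** *If $n$ is even and $H$ has at most $n^2/2$ edges, then some scheme of depth one has error $1/2$ at some node.*

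Indeed, some node has all its out-neighbors in a set $A$ of size $n/2$, and we can average the indicator of $A$. So the scheme must be fixed independently of $H$. Moreover, relabeling $H$ makes it fail on any prescribed $A$ of that size without changing its spectral quality.

**Observation 2.** *There is a scheme of depth one for which error at most $\varepsilon$ at every node requires at least $n/(\varepsilon^2+1/n)$ edges.*

Take $h_0(x)=\mathbf e_x$ and average once. At a node $x$ with $k$ out-neighbors in $H$, the squared error is $|P'(x,\cdot)|^2-1/n\ge1/k-1/n$.

Condition (3) might seem to serve only to keep the values bounded. The next theorem shows that boundedness is not enough.

**Theorem 3.** *Replace (3) by the requirement that every $\sigma_{t,x}$ takes values in the unit ball. Suppose that, for each such scheme of any depth, a random graph $H$ has error at most $1/4$ at all nodes with probability at least $1/2$. Then $P'=P$ with probability at least $1/2$.*

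*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Independently of $H$, draw $\omega$ and $z$ independently and uniformly from the vectors in $[-\frac12,\frac12]^V$ with sum zero. For $0<\phi<1$, let $h_0=z$ and
$$\sigma_{t,x}(a,b)=\Pi(\rho_xb+z_x),\qquad \rho_x=(1-\phi^2)e^{\mathrm i\phi\omega_x},$$
where $\Pi$ is the nearest-point projection onto the unit disc. On $G$ we have $h_t=z$ for all $t$. On $H$ the iteration contracts the maximum norm by the factor $1-\phi^2$. Choose the depth, depending only on $\phi$, so that the output is within $1/8$ of the fixed point, which we write as $z+v_\phi$.

If the error is at most $1/4$, then $|v_\phi(x)|\le3/8$ for all $x$. The projection is then inactive at the fixed point, so
$$v_\phi(x)/\rho_x=\big(P'(z+v_\phi)\big)(x).\tag{4}$$
By Fatou's lemma, with probability at least $1/2$ the error is at most $1/4$ for infinitely many $\phi\in\{1/2,1/3,\dots\}$. Fix an $H$ for which this happens on a set of pairs $(\omega,z)$ of positive measure. It suffices to show that $P'=P$.

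For such a pair, let $v$ be a limit of $v_\phi$ along a subsequence of these $\phi$. For any stationary distribution $\pi$ of $P'$, equation (4) gives
$$\sum_x\pi(x)(\rho_x^{-1}-1)v_\phi(x)=\sum_x\pi(x)z_x .$$
Letting $\phi\to0$ shows that the right side is zero. Dividing by $\phi$ and taking the limit again gives $\sum_x\pi(x)\omega_xv(x)=0$.

The first conclusion holds for a set of $z$ of positive measure, so the uniform distribution is the only stationary distribution. Thus $I-P'$ is invertible on vectors with sum zero. By (4), $v$ equals $(I-P')^{-1}P'z$ plus a constant. Hence the bilinear form $\omega^\top(I-P')^{-1}P'z$ vanishes on a set of positive measure, and therefore identically. So $P'z=0$ for every $z$ with sum zero, which means that $P'=P$. ∎

## 5. Preserving propagation schemes

Our main result attains the limits of the previous section up to logarithmic factors.

**Theorem 4.** *Let $0<\varepsilon,\delta<1/2$.*

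*(a) Given a weighted directed graph $G$ and an integer $T\ge1$, one can sample a reweighted subgraph $H$ with*
$$O\big(n\varepsilon^{-2}\log^3(nT)\,\log^5n\,\log(n/\delta)\big)$$
*edges such that, for each fixed scheme of depth at most $T$,*
$$\Pr\Big[\max_{i\in V}|h^H(i)-h^G(i)|>\varepsilon\Big]\le\delta .$$

*(b) Suppose that $G$ is undirected with integer weights, and let $U=\sum_xd(x)$. Then the same holds for each fixed scheme of any depth, with $\log^3U$ in place of $\log^3(nT)$. In this case $H$ is undirected and has the same weighted degrees as $G$.*

*In both cases, the sampler uses an expected polynomial number of arithmetic operations.*

### 5.1. Constructing the subgraph

**Normalization.** Rescaling the outgoing weights of a node does not change $P$. In case (a), let $d$ be the global PageRank with restart probability $1/(T+1)$, that is, the average over $i$ of (1). Set $w(x,y)=d(x)P(x,y)$. Since $d=\frac1{n(T+1)}\mathbf 1+\frac T{T+1}\,dP$, we have
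$$\sum_xd(x)=1,\qquad d(x)\ge\frac1{n(T+1)},\qquad d^-(x)\le\Big(1+\frac1T\Big)d(x).\tag{5}$$
In case (b), divide all weights by $U$, and undo this at the end.

Call a graph *normalized* if it satisfies (5) in case (a), or if its weights are symmetric multiples of $1/U$ with sum one in case (b). Call a scheme *admissible* if its depth is at most $T$ in case (a). In case (b), all schemes are admissible. Put
$$\Lambda=\begin{cases}\lceil4+4\ln(1+nT(T+1))\rceil&\text{in case (a)},\\ \lceil4+8\ln(1+8nU^2)\rceil&\text{in case (b)},\end{cases}$$
$$\theta=\frac1{26\Lambda},\qquad \ell=2\lceil\log_2(2n)\rceil,\qquad q=2+\ln\frac n\delta,\qquad m_*=\frac{Cqn\Lambda^3\ell^5}{\varepsilon^2},$$
where $C$ is a large absolute constant.

**Moves.** A cycle in the lift has even length. Its *toggle* assigns alternating signs to its edges, multiplied by the smallest weight on the cycle. In case (a), a *move* $\Delta_c$ is one toggle. In case (b), it is the sum of a toggle and its mirror image under $x^+\leftrightarrow x^-$.

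A toggle sums to zero at every vertex of the lift. Consequently, summing a toggle against any quantity that depends only on $x^+$, or only on $y^-$, gives zero.

**Algorithm 1** CycleRounding

*Input:* a normalized graph. While it has $m>m_*$ edges, perform the following round.

1. Let $\tau=4n/m$. Call an edge *light* if $w_eR_e\le\tau$.
2. In case (a), all light edges are *candidates*. In case (b), find a cut $(V_1,V_2)$ crossed by at least half of the light non-loop edges. The candidates are then the light edges directed from $V_1$ to $V_2$.
3. Extract edge-disjoint cycles of length at most $\ell$ from the candidates in the lift, until at most $4n$ candidates remain. Form a move from each cycle.
4. Put each move in the *batch* independently with probability $\theta/4$. Repeat this draw until the batch has at least $\theta m/(128\ell)$ moves and
$$\sum_{c\in\text{batch}}\sum_e|\Delta_c(e)|\,|\nabla f|^2\le\theta\sum_ew_e|\nabla f|^2\quad\text{for all }f.\tag{6}$$
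5. Draw independent uniform signs $\xi_c$, and let $\Delta=\sum_{c\in\text{batch}}\xi_c\Delta_c$. Replace $w$ by whichever of $w+\Delta$ and $w-\Delta$ has fewer edges.

Theorem 4 rests on two lemmas. The first shows that a round makes progress, and the second that it does little damage.

**Lemma 5.** *A round can be carried out with an expected polynomial number of operations. It preserves all in- and out-degrees, keeps the graph normalized, and removes at least a fraction $\kappa=\theta/(256\ell)$ of the edges.*

*Proof.* By Foster's theorem, at least $m/2$ edges are light. The cut in step 2 can be found greedily, and in both cases there are at least $m/8-n/4$ candidates.

A graph with at most $2n$ vertices and more than $4n$ edges has a subgraph of minimum degree at least three. Breadth-first search in that subgraph finds a cycle of length at most $\ell$. Since $m\ge68n$, step 3 therefore produces at least $m/(16\ell)$ moves. All their cycles, including the mirror images, are edge-disjoint.

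The expected size of the batch is at least $\theta m/(64\ell)\ge16$. By Chebyshev's inequality, the batch is too small with probability at most $1/4$. Each move has at most $2\ell$ edges, all light, so its quadratic form on the left of (6) is at most $2\ell\tau\sum w|\nabla f|^2$. By the matrix Chernoff bound, (6) fails with probability at most $2n(e/4)^{\theta/(2\ell\tau)}$, which is at most $1/4$ because $m>m_*$. So step 4 takes at most two draws in expectation, each checked by a positive semidefiniteness test.

Edge-disjointness gives $|\Delta_e|\le w_e$, and toggles preserve degrees. In case (b), moves also preserve symmetry and multiples of $1/U$. Finally, a minimum-weight edge of each move vanishes in one of $w\pm\Delta$. So one of these graphs loses at least $\theta m/(256\ell)$ edges. ∎

**Lemma 6.** *Fix a normalized graph $w$ and a batch accepted in step 4. For every admissible scheme and every node $i$,*
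$$\big\|h^{w+\Delta}(i)-h^w(i)\big\|_q\le12\sqrt{q\ell^3\tau\Lambda},$$
*where the norm is taken over the signs $\xi_c$.*

*Proof of Theorem 4.* The size, degree and running time claims follow from Lemma 5. Fix an admissible scheme and a node $i$.

The change of the output in one round is at most the sum of the changes under $\Delta$ and $-\Delta$. By Lemma 6, its $q$-norm conditioned on the earlier rounds is at most $48\sqrt{q\ell^3\Lambda n/m}$. By Lemma 5, for each $j\ge0$ at most one round starts with
$$m_*(1-\kappa)^{-j}<m\le m_*(1-\kappa)^{-j-1}.$$
Summing over $j$ with Minkowski's inequality gives
$$\|h^H(i)-h^G(i)\|_q\le\frac{96}{\kappa}\sqrt{\frac{q\ell^3\Lambda n}{m_*}}\le\frac\varepsilon e,$$
provided $C$ is large enough. By Markov's inequality, the error at $i$ exceeds $\varepsilon$ with probability at most $e^{-q}\le\delta/n$. A union bound over $i$ completes the proof. ∎

The rest of this section proves Lemma 6.

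### 5.2. Following a walk from one node

Fix $w$, the batch, an admissible scheme of depth $s$, and a node $i$. Primes refer to the graph $w+\Delta$. Define nonnegative row vectors, backwards in $t$, by
$$\mu_s=\mathbf e_i,\qquad\nu_t(x)=\lambda_{t,x}\mu_t(x),\qquad\mu_{t-1}=(1-\beta_t)\nu_t+\beta_t\nu_tP .$$
They describe a walk from $i$ that survives with probability $\lambda_{t,x}$ and then takes a step with probability $\beta_t$. Note that $\mu_{t-1}(V)=\nu_t(V)\le1$.

Take $s$ disjoint copies of the lift. On copy $t$, define three functions as follows.

| | at $x^+$ | at $y^-$ |
|---|---|---|
| $u$ | $\sqrt{\beta_t\nu_t(x)/d(x)}$ | $\sqrt{\beta_t(\nu_tP)(y)/d^-(y)}$ |
| $F$ | $(Ph_{t-1})(x)$ | $h_{t-1}(y)$ |
| $F'$ | $(P'h'_{t-1})(x)$ | $h'_{t-1}(y)$ |

Let $D=F'-F$. Then $|F|,|F'|\le1$ and $|D|\le2$. The functions $u$ and $F$, and the numbers $|\Delta_e|$, do not depend on the signs.

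From now on, an unmarked sum runs over all edges in all copies. Put
$$\mathcal E(f)=\sum w|\nabla f|^2,\qquad\mathcal Q(f)=\sum w\,(u^+)^2|\nabla f|^2 .$$

**Lemma 7.** *We have $\mathcal Q(F)\le1$. Moreover, for every choice of signs,*
$$|h'_s(i)-h_s(i)|^2+\mathcal Q(D)\le2B,\qquad\text{where }B=\sum\Delta\,(u^+)^2\langle D^+,F'^-\rangle .$$

*Proof.* Let $f$ be a function on copy $t$ with $f(y^-)=\varphi(y)$ for some $\varphi:V\to\mathbb R^r$. Put $\zeta(x)=d(x)f(x^+)-\sum_yw(x,y)\varphi(y)$. Expanding the square gives
$$\sum_yw(x,y)|\nabla f|^2=d(x)\big[(P|\varphi|^2)(x)-|f(x^+)|^2\big]+2\langle f(x^+),\zeta(x)\rangle .$$
Multiply by $u(x^+)^2$ and sum over $x$. The contribution of copy $t$ to $\mathcal Q(f)$ is then
$$\sum_x\mu_{t-1}(x)|\varphi(x)|^2-\sum_x\nu_t(x)N(x)+2\sum_xu(x^+)^2\langle f(x^+),\zeta(x)\rangle,\tag{7}$$
where $N(x)=(1-\beta_t)|\varphi(x)|^2+\beta_t|f(x^+)|^2$.

First take $f=F$ and $\varphi=h_{t-1}$, so that $\zeta=0$. By (2), (3) and convexity,
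$$|h_t(x)|^2\le\big(1-\lambda_{t,x}+\lambda_{t,x}\sqrt{N(x)}\big)^2\le1-\lambda_{t,x}+\lambda_{t,x}N(x).$$
So (7) is at most
$$\sum_x\mu_t(x)\big(1-|h_t(x)|^2\big)-\sum_x\mu_{t-1}(x)\big(1-|h_{t-1}(x)|^2\big).$$
The sum of these terms over $t$ telescopes to at most one.

Now take $f=D$ and $\varphi=\eta_{t-1}$, where $\eta_t=h'_t-h_t$. The two graphs have the same out-degrees, so $\zeta(x)=\sum_y\Delta(x,y)h'_{t-1}(y)$. By (2), $|\eta_t(x)|^2\le\lambda_{t,x}N(x)$. So (7) is at most
$$\sum_x\mu_{t-1}(x)|\eta_{t-1}(x)|^2-\sum_x\mu_t(x)|\eta_t(x)|^2$$
plus twice the contribution of copy $t$ to $B$. Summing over $t$ and using $\eta_0=0$ proves the second claim. ∎

### 5.3. Bounding the energy of the walk

The weight $u$ can vary sharply from one vertex to the next. We show that its energy, summed over all rounds, is nevertheless logarithmic. This is the only place where the depth matters.

**Lemma 8.** $\mathcal E(u)\le\Lambda$.

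*Proof.* For $g\ge0$ and $b>0$, let
$$\Phi(g,b)=(g+b)\ln(1+g/b)-g,$$
and let $\Phi(0,0)=0$. This function is nonnegative and jointly convex. Its derivatives satisfy
$$\partial_g\Phi=\ln(1+g/b)\ge0,\qquad\partial_b\Phi=\ln(1+g/b)-g/b\ge-g/b .$$

On copy $t$, put $g(x^+)=\nu_t(x)/d(x)$ and $g(y^-)=(\nu_tP)(y)/d^-(y)$, so that $u=\sqrt{\beta_tg}$. Let $b$ be constant on each component of this copy; we choose it below. Let $E_t$ and $\hat E_t$ be the energies of $\sqrt g$ and $\sqrt{g+b}$ on the copy. Then $\mathcal E(u)=\sum_t\beta_tE_t$.

The value $g(y^-)$ is the weighted mean of $g$ over the neighbors of $y^-$. Hence
$$\begin{aligned}&\sum_xd(x)\Phi(g(x^+),b)-\sum_yd^-(y)\Phi(g(y^-),b)\\&\qquad=\sum_ew_e\Big[(g^++b)\ln\frac{g^++b}{g^-+b}-g^++g^-\Big]\ \ge\ \hat E_t .\end{aligned}\tag{8}$$
The last step uses $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. Also, since $0\le\sqrt{g+b}-\sqrt g\le\sqrt b$,
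$$|\nabla\sqrt g|^2\le2|\nabla\sqrt{g+b}|^2+2b.\tag{9}$$

In each case we use a convex potential $\Psi\ge0$ on nonnegative row vectors. Convexity gives
$$\beta_t\big(\Psi(\nu_t)-\Psi(\nu_tP)\big)\le\Psi(\nu_t)-\Psi(\mu_{t-1}).\tag{10}$$

*Case (a).* Let $b=1/T$ and $\Psi(\mu)=\sum_xd(x)\Phi(\mu(x)/d(x),b)$. For $a\ge0$, the derivative of $z\mapsto z\Phi(a/z,b)$ is $b\ln(1+a/(zb))-a/z$, which lies in $[-a/z,0]$. By (5), it follows that
$$d^-(y)\Phi\big(a/d^-(y),b\big)\ge d(y)\Phi\big(a/d(y),b\big)-a/T .$$
Apply this with $a=(\nu_tP)(y)$, noting that $a=0$ when $d^-(y)=0$. Then (8) yields $\hat E_t\le\Psi(\nu_t)-\Psi(\nu_tP)+1/T$.

Monotonicity gives $\Psi(\nu_t)\le\Psi(\mu_t)$. By (10) and $s\le T$, we get $\sum_t\beta_t\hat E_t\le\Psi(\mathbf e_i)+1$. Each copy has total weight one, so (9) gives $\mathcal E(u)\le2\Psi(\mathbf e_i)+4$. Finally, (5) gives $\Psi(\mathbf e_i)\le2\ln(1+nT(T+1))$.

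*Case (b).* Here we let $b$ shrink with the surviving mass. Partition $V$ into *classes*, placing $x$ and $x'$ together if $x^+$ and $x'^+$ are connected in the lift. By symmetry, each component of the lift has the form $K^+\cup\bar K^-$ for classes $K$ and $\bar K$. The map $K\mapsto\bar K$ is a bijection, and $(\nu_tP)(\bar K)=\nu_t(K)$.

Let $\gamma=1/(8nU)$. On this component take $b=\gamma\nu_t(K)$, ignoring components of zero mass. Define
$$\Psi(\mu)=\sum_K\sum_{x\in K}d(x)\,\Phi\big(\mu(x)/d(x),\gamma\mu(K)\big).$$
Since $d^-=d$, inequality (8) says that $\hat E_t\le\Psi(\nu_t)-\Psi(\nu_tP)$.

The function $\Psi$ is continuous. By the bounds on the derivatives of $\Phi$, its partial derivatives are at least $-1$ in every class of positive mass. Hence $\Psi(\nu_t)\le\Psi(\mu_t)+\mu_t(V)-\nu_t(V)$. The total mass lost is at most one, so (10) gives
$$\sum_t\beta_t\hat E_t\le\Psi(\mathbf e_i)+1\le2\ln(1+8nU^2)+1 .$$

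It remains to show that $E_t\le4\hat E_t$, which we do on each component. If $g\ge b$ throughout the component, then $|\nabla\sqrt g|^2\le2|\nabla\sqrt{g+b}|^2$ on every edge.

Otherwise, $\sqrt{g+b}\le\sqrt{2b}\le\frac12\sqrt{\nu_t(K)}$ at some vertex. At another vertex $g\ge\nu_t(K)$, because $d(K)\le1$. A path between these two vertices has fewer than $2n$ edges, each of weight at least $1/U$. By Cauchy–Schwarz, the component contributes at least $\nu_t(K)/(8nU)=b$ to $\hat E_t$. The claim now follows from (9). ∎

### 5.4. Bounding the error of one round

We cannot apply a concentration inequality directly to $B$, because $D$ and $F'$ depend on the signs. The next lemma allows one factor to be chosen after the signs are drawn.

**Lemma 9.** *Let $v$ assign a vector to each edge of each copy, independently of the signs. Define*
$$Z(v)=\sup_{\mathcal E(f)\le1}\Big|\sum\Delta\langle\nabla f,v\rangle\Big| .$$
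*Then $\|Z(v)\|_q^2\le2q\ell\tau\sum|\Delta|\,|v|^2$.*

*Proof.* Functions modulo those of zero energy form a Euclidean space with norm $\sqrt{\mathcal E}$. The number $Z(v)$ is the dual norm of $\sum_c\xi_cL_c$, where $L_c(f)=\sum\Delta_c\langle\nabla f,v\rangle$.

A move has at most $2\ell$ edges, all light, so $\sum|\Delta_c|\,|\nabla f|^2\le2\ell\tau\,\mathcal E(f)$. By Cauchy–Schwarz, the squared dual norm of $L_c$ is at most $2\ell\tau\sum|\Delta_c|\,|v|^2$. Now apply Khintchine's inequality in the dual space. ∎

*Proof of Lemma 6.* Keep $w$ and the batch fixed. Let $M\le2$ be the supremum of the norm in the lemma over all admissible schemes and all nodes.

Every value of $D$ is the difference between the two outputs of an admissible scheme at some node. For $D(y^-)$ in copy $t$, stop after layer $t-1$. For $D(x^+)$, follow those layers by one layer of plain averaging. Thus every value of $D$ has $q$-norm at most $M$.

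*Step 1: three weighted errors.* Define
$$Y_1=\sum w|\nabla u|^2|D^-|^2,\qquad Y_2=\sum w(u^+)^2|\nabla F|^2|D^+|^2,\qquad Y_3=\sum|\Delta|\,|\nabla u|^2|D^-|^2 .$$
Each is a combination of values of $|D|^2$ with nonnegative coefficients that do not depend on the signs. Lemmas 7 and 8, condition (6), and Minkowski's inequality give
$$\|Y_1\|_{q/2}\le\Lambda M^2,\qquad\|Y_2\|_{q/2}\le M^2,\qquad\|Y_3\|_{q/2}\le\theta\Lambda M^2.\tag{11}$$

Put $a=uD$, $z=\langle a,F'\rangle$, and $J=\mathcal Q(D)+Y_1+Y_2$. We have the product rules
$$\nabla(uf)=u^+\nabla f+(\nabla u)f^-,\qquad\nabla z=\langle\nabla a,F'^-\rangle+\langle a^+,\nabla F\rangle+\langle a^+,\nabla D\rangle .$$
They imply
$$\begin{aligned}\mathcal E(uF)&\le2\mathcal Q(F)+2\mathcal E(u)\le4\Lambda,\\ \mathcal E(a)&\le2\mathcal Q(D)+2Y_1\le2J,\\ \mathcal E(z)&\le3\mathcal E(a)+3Y_2+12\mathcal Q(D)\le18J.\end{aligned}\tag{12}$$

*Step 2: splitting $B$.* On each edge,
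$$u^+\langle a^+,F'^-\rangle=\langle a^+,u^-F'^-\rangle+u^+z^--u^-z^-+(\nabla u)\langle\nabla a,F'^-\rangle .$$
Sum this identity against $\Delta$. The left side gives $B$, and the term $u^-z^-$ gives zero. Substituting $F'=F+D$ in the first and last terms on the right, we obtain $B=B_1+\dots+B_5$, where
$$B_1=\sum\Delta\langle a^+,(uF)^-\rangle,\qquad B_2=\sum\Delta\,u^+z^-,\qquad B_3=\sum\Delta(\nabla u)\langle\nabla a,F^-\rangle,$$
$$B_4=\sum\Delta\langle a^+,a^-\rangle,\qquad B_5=\sum\Delta(\nabla u)\langle\nabla a,D^-\rangle .$$

*Step 3: the terms controlled by the random signs.* Choose a vertex $o$ on each cycle of the batch, in each copy. On the edges of that cycle, put
$$v_1=(uF)^--(uF)(o),\qquad v_2=u(o)-u^+,\qquad v_3=(\nabla u)F^- ,$$
and let these be zero on all other edges. They do not depend on the signs. Terms that depend on only one endpoint cancel around each cycle, so
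$$B_1=\sum\Delta\langle\nabla a,v_1\rangle,\qquad B_2=\sum\Delta(\nabla z)v_2,\qquad B_3=\sum\Delta\langle\nabla a,v_3\rangle .$$

On a cycle, $|\Delta|$ is constant, and the squared difference of any two values of a function $f$ is at most $\ell$ times the sum of $|\nabla f|^2$ around the cycle. By (6), (12) and Lemma 8,
$$\sum|\Delta|\,|v_1|^2\le4\ell^2\theta\Lambda,\qquad\sum|\Delta|\,|v_2|^2\le\ell^2\theta\Lambda,\qquad\sum|\Delta|\,|v_3|^2\le\theta\Lambda .$$
Let $Z=Z(v_1)+3Z(v_2)+Z(v_3)$. Then (12) and Lemma 9 give
$$|B_1|+|B_2|+|B_3|\le Z\sqrt{2J},\qquad\|Z\|_q^2\le(6\ell)^2\cdot2q\ell\tau\theta\Lambda=72q\ell^3\tau\theta\Lambda.\tag{13}$$

*Step 4: the terms controlled by the size of the batch.* The same cancellation gives $B_4=-\frac12\sum\Delta|\nabla a|^2$. So $|B_4|\le\theta J$, by (6) and (12). Similarly,
$$|B_5|\le\tfrac12\sum|\Delta|\,|\nabla a|^2+\tfrac12Y_3\le\theta J+\tfrac12Y_3 .$$

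*Step 5: absorbing the error.* We have $2Z\sqrt{2J}\le Z^2/\theta+2\theta J$. Lemma 7 therefore yields
$$|h'_s(i)-h_s(i)|^2+\mathcal Q(D)\le Z^2/\theta+6\theta\big(\mathcal Q(D)+Y_1+Y_2\big)+Y_3 .$$
Since $6\theta\le1$, we may drop $\mathcal Q(D)$ from both sides. Take $q/2$-norms, apply (11) and (13), and take the supremum over schemes and nodes. This gives
$$M^2\le72q\ell^3\tau\Lambda+13\theta\Lambda M^2=72q\ell^3\tau\Lambda+\tfrac12M^2 .$$
Hence $M\le12\sqrt{q\ell^3\tau\Lambda}$. ∎

## 6. Applications

The subgraph of Theorem 4 serves all the tasks below, subject to the depth bound in case (a). To preserve $N$ fixed schemes simultaneously, replace $\delta$ by $\delta/N$.

**Personalized PageRank.**

**Corollary 10.** *For every weighted directed graph and $0<\alpha_0,\varepsilon<1/2$, there is a random reweighted subgraph with $n\varepsilon^{-2}\,\mathrm{polylog}(n/(\alpha_0\varepsilon))$ edges that has the following property. For each fixed $A\subseteq V$, with probability at least $1-1/n$,*
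$$|\mathbf p_i^H-\mathbf p_i^G|\le\varepsilon\quad\text{and}\quad|\mathbf p_i^H(A)-\mathbf p_i^G(A)|\le\varepsilon\qquad\text{for all }i\in V,\ \alpha\in[\alpha_0,1).$$

*Proof.* Let $T=\lceil\alpha_0^{-1}\ln(4/\varepsilon)\rceil$. Plain averaging of the inputs $h_0(x)=\mathbf e_x$ and $h_0=\mathbf 1_A$ computes $P^t(i,\cdot)$ and $P^t(i,A)$. Preserve these to within $\varepsilon/2$ for all $t\le T$. The remaining terms of (1) contribute at most $2(1-\alpha)^T\le\varepsilon/2$. ∎

On regular graphs, the Euclidean bound also follows from SV approximation. The bound for sets does not, even on the complete graph.

Vattani et al. (2011, Theorem 4) prove that, for each $\alpha$ and $S\subseteq V$, some weighted directed graph on $S\cup\{\text{SINK}\}$ has exactly the PPVs of $G$ between nodes of $S$. Applying Corollary 10 to that graph gives the following.

**Corollary 11.** *For every weighted directed graph, every fixed $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$, and every set $S$ of $k$ nodes, there is a graph $H$ on $S\cup\{\mathrm{SINK}\}$ with $k\varepsilon^{-2}\,\mathrm{polylog}(k/(\alpha\varepsilon))$ edges such that*
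$$\sum_{j\in S}\big(\mathbf p_i^H(j)-\mathbf p_i^G(j)\big)^2\le\varepsilon^2\qquad\text{for every }i\in S.$$

**Label propagation and stopping.** Let each labeled node output its label vector, with $\lambda_{t,x}=0$, and let all other nodes average. This is the iteration for the harmonic classifier of Zhu et al. (2003). With high probability, every node whose best class leads by more than $2\varepsilon$ on $G$ receives the same class on $H$. The labeled set need not be known when $H$ is built.

For costs $c(x)\in[0,1]$, take $h_0=c$ and $\sigma_{t,x}(a,b)=\min\{c(x),b\}$. This scheme computes the least expected cost of stopping the walk within $s$ steps, so that cost is preserved from every start.

**Graph neural networks.** Consider mean-aggregation layers
$$\sigma_{t,x}(a,b)=\mathrm{ReLU}(W_ta+W'_tb+z_{t,x}),\qquad\|W_t\|_{\rm op}+\|W'_t\|_{\rm op}+|z_{t,x}|\le1 .$$
They satisfy (2) and (3) with $\lambda_{t,x}=\|W_t\|_{\rm op}+\|W'_t\|_{\rm op}$ and $\beta_t\lambda_{t,x}=\|W'_t\|_{\rm op}$. Thus each fixed network of this form, with inputs in the unit ball, is preserved at every node. The size of $H$ does not depend on the width.

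**Statistics of a trajectory.** Let $X_0=i,X_1,\dots$ be the random walk. For matrices $M_{t,x}$ of operator norm at most one, the maps $\sigma_{t,x}(a,b)=M_{t,x}b$ compute
$$\mathbb E\big[M_{s,X_0}M_{s-1,X_1}\cdots M_{1,X_{s-1}}h_0(X_s)\big].$$
In particular, $H$ preserves $\Pr[X_t\in A_t\text{ for all }t\le s]$ for any fixed sets $A_t$. As in Gopalan et al. (2015), products also control sums.

**Corollary 12.** *Fix integer-valued functions $c_0,\dots,c_T$ on $V$ with $\sum_t\max_x|c_t(x)|\le K$, where $K\ge2$ is an integer. Build $H$ by Theorem 4 with failure parameter $\delta/(2K+1)$. With probability at least $1-\delta$, for every start, the distribution functions of $\sum_tc_t(X_t)$ on $G$ and on $H$ differ everywhere by $O(\varepsilon\log K)$.*

*Proof.* The expectation of each character of $\mathbb Z_{2K+1}$, evaluated at the sum, is a product of the above form over $\mathbb C=\mathbb R^2$. So all these expectations are preserved to within $\varepsilon$. The indicator of an interval in $\mathbb Z_{2K+1}$ is a combination of characters whose coefficients have total absolute value $O(\log K)$. ∎

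**Tuning on the subgraph.** Fix $N$ candidate schemes and a loss that is 1-Lipschitz in the largest nodewise change of the output. Build $H$ with failure parameter $\delta/N$. With probability at least $1-\delta$, every candidate's loss changes by at most $\varepsilon$. The candidate that is best on $H$ is then within $2\varepsilon$ of the best on $G$.

## Conclusions

One random subgraph of nearly optimal size preserves each fixed propagation scheme at every node. Depth costs a polylogarithmic factor on arbitrary directed graphs, and nothing on undirected graphs with polynomially bounded integer weights.

We do not know whether the dependence on depth can be removed for all directed graphs, and we have not optimized the logarithmic factors. We have also proved only a polynomial bound on the running time. The sampler has polylogarithmically many rounds, and almost-linear-time algorithms are known for its main ingredients (Spielman & Srivastava, 2011; Cohen et al., 2017; Parter & Yogev, 2019), so a fast implementation is a natural next step.
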